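# Sharp Width Bounds for Continuous View Pooling under Spatial Ambiguities

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-view slot models such as VISA (Kori, Toni and Glocker, 2025) address occlusion and view ambiguity by encoding each view separately and averaging the results. We ask how many numbers must be pooled if the result is to identify an object whenever its $V$ noiseless views jointly do. The encoder is any continuous map shared by the views, and the readout is arbitrary.

Our main result is a smooth camera with two-dimensional content for which *any two distinct viewpoints determine the object*, yet exact recovery needs *precisely $V+2$* pooled numbers. This camera is arbitrarily close to a linear one for which four numbers suffice.

For scalar linear views of content in $\mathbb R^d$, with $d\ge2$ and $V\ge 2d$, the answer is exactly $d(d+3)/2$. A half-space occluder raises it to $\Theta(dV)$ for $V\ge 2d+2$, the order needed to store every image. These two lower bounds persist at constant worst-case error on well-conditioned views: the first with a loss of one dimension, the second for $V\le d+1+e^{d/8}$.

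## 1 Introduction

An object representation should describe the object, and not the circumstances in which it was seen. One image rarely allows this, since the object may be partly hidden and different shapes can look alike from one direction. Multi-view object-centric learning therefore merges evidence from several images into one slot per object.

Kori, Toni and Glocker (2025) propose View-Invariant Slot Attention (VISA) for this purpose. VISA encodes the views separately and takes a convex combination of the aligned slots. Its invariance guarantee assumes *viewpoint sufficiency*, meaning that every object is visible in some view. If such a view reveals the whole object, averaging is a natural choice: views that miss the object get weight zero, and the rest agree.

The harder case is an object that no single view determines, but that the views determine together. How far can this kind of aggregation be extended to that case? One might expect a slot of fixed width to suffice whenever a few views contain all the information. We show that this is false, and we find the required width in three settings. Throughout, encoders are continuous, images are noiseless, and recovery is required for every tuple of views that determines the object. Our contributions are:

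(i) **Redundant views can each cost a dimension.** We construct a smooth camera, with content in $\mathbb R^2$ and viewpoint in $[0,1]$, for which any two distinct viewpoints suffice. The least width for exact recovery from $V\ge2$ views is $V+2$ (Theorem 5.1).

(ii) **View ambiguity costs quadratic width.** For scalar linear views, with $d\ge2$ and $V\ge2d$, the least width is $d(d+3)/2$. Two dimensions below this, constant error is unavoidable (Theorem 5.3).

(iii) **Occlusion prevents compression.** With a half-space occluder and $V\ge2d+2$, the least width is $\Theta(dV)$. The lower bound holds at constant error when $V\le d+1+e^{d/8}$ (Theorem 5.4).

These results concern the aggregator. They do not contradict identifiability of the generative model, and they apply even when the camera and all viewpoints are known.

## 2 Related Works

**Identifiable multi-view learning.** VISA builds on identifiability results for mixture priors (Kivva et al., 2022; Kori et al., 2024). Gresele et al. (2019) and Yao et al. (2024) study which latents are determined by several views. We take as given that the views determine the latent, and ask whether this survives pooling. The same question applies to the summed scene code of Eslami et al. (2018).

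**Width of set encoders.** Universal approximation by sum pooling (Zaheer et al., 2017) needs width $V$ for scalar inputs (Wagstaff et al., 2022). For inputs in $\mathbb R^m$ it needs width at least $m(V-1)$ (Syed et al., 2026), and $2mV+1$ suffices (Amir et al., 2023). Those lower bounds choose a hard target function on unrestricted inputs. Here the target is the content, and the inputs must be views of one object. Theorems 5.3 and 5.4 use the Borsuk–Ulam strategy of these works, with new families of inputs that respect this constraint. Theorem 5.1 needs a different method. We know of no earlier growing lower bound for a target that *every* pair of distinct inputs determines.

**Sufficient statistics and memory.** The Pitman–Koopman–Darmois theorem limits bounded summaries of a likelihood with fixed support. It does not cover noiseless views, where two observations already determine the parameter.

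Young (2026) gives width obstructions for pooling Gaussian process posteriors, and notes that least squares needs quadratic width. Jenkinson Alvarez (2026) proves that the Gram matrix and moments form a smallest continuous state for exact ridge updates. In those regression problems the answer depends on the Gram matrix. In ours it does not, and Theorem 5.3 shows that the same dimension is still needed. Related lower bounds in bits are due to Dagan et al. (2019) for linear prediction and Çekirge et al. (2025) for separability. Querying one of many separated constraints, as we do in Theorem 5.4, is a standard device in streaming lower bounds.

**Techniques.** Theorem 5.1 uses the zero-pattern bound of Rónyai et al. (2001) on Elekes's point–line grid. Putting random bits on incidences follows sign-rank arguments such as that of Alon et al. (2016). We also use the theorem of Banakh et al. (2019) on sums of continua, and Lemma A.2 adapts their idea of translating by a lattice.

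## 3 Preliminaries

**Content aggregation in VISA.** For one object, view $i$ supplies a weight $\pi^i$, a mean $\mu^i\in\mathbb R^D$ and variances $(\sigma^i)^2\in\mathbb R^D$. The content posterior has parameters

$$
\tilde\pi=\frac1V\sum_i\pi^i,\qquad
\tilde\mu=\frac{\sum_i\pi^i\mu^i}{\sum_i\pi^i},\qquad
\tilde\sigma^2=\frac{\sum_i(\pi^i\sigma^i)^2}{(\sum_i\pi^i)^2}. \tag{1}
$$

We fix the slot initialisation and the alignment across views, and assume that the per-view parameters depend continuously on the image.

**Cameras.** A camera is a map $F:\mathbb R^d\times\mathcal V\to\mathbb R$. The image of content $c$ from viewpoint $v$ is $x=(v,F(c,v))$, and $\mathcal X$ is the set of all images. The viewpoint can thus be read from the image, which only helps the encoder. The *ambiguity set* of images $(v^i,y^i)$ is

$$
\{z\in\mathbb R^d:F(z,v^i)=y^i\text{ for all }i\}.
$$

**Definition 3.1 (Joint sufficiency).** A tuple of images of $c$ is *sufficient* if its ambiguity set is $\{c\}$.

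> **Example: Joint sufficiency.** One view shows the width of a box and another shows its depth. Neither determines the pair (width, depth), but together they do. Joint sufficiency is the weakest condition under which recovery can be guaranteed.

## 4 Pooling Formalism

**Pooled codes.** An encoder of width $N$ is a continuous map $\phi:\mathcal X\to\mathbb R^N$. The *code* of a tuple is $\Phi(x^1,\dots,x^V)=\sum_i\phi(x^i)$.

**Definition 4.1 (Resolving width).** An encoder *resolves $V$ views* if sufficient $V$-tuples of different contents always have different codes. The least width of such an encoder is $N_F(V)$.

Equivalently, some readout recovers the content from the code. The readout may be nonlinear, discontinuous and dependent on $V$.

**From codes to slots.** In (1), $\tilde\mu$ is a function of the code with $\phi=(\pi,\pi\mu)$. If $\tilde\mu$ determines the object on all sufficient tuples, then

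$$
D\ge N_F(V)-1. \tag{2}
$$

If the readout may use all parameters of $K$ slots, the condition is $K(2D+1)\ge N_F(V)$. Conversely, uniform weights and $\mu=\phi$ work with $D=N_F(V)$. Thus $N_F(V)$ gives the best slot width for the content mean to within one.

**Constant error.** We also want to exclude failures that are numerically small or caused by ill-conditioning. Call a sufficient tuple of $c$ *stable* if some set $I$ of at most $2d$ of its views satisfies

$$
\frac{|z-c|}{100}\le\rho(z):=\Big(\sum_{i\in I}\big(F(z,v^i)-y^i\big)^2\Big)^{1/2}\le2|z-c|
\qquad\text{whenever }|z-c|\le1 .
$$

**Definition 4.2 (Gross collision).** An encoder has a *gross collision* if two stable tuples have the same code, while their contents have norm at most $5$ and are at distance at least $1/4$.

Every readout then errs by at least $1/8$ on one of these tuples.

## 5 Theoretical Analysis

We give each result with its intuition and a proof sketch. Complete proofs are in Appendix A.

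First consider the cameras

$$
F_h(c,v)=c_1+c_2v+h(c,v),\qquad c\in\mathbb R^2,\ v\in[0,1].
$$

Write $\|h\|_{C^s}$ for the largest supremum norm of a partial derivative of order at most $s$. When $h=0$, the encoder $(v,v^2,y,vy)$ resolves any number of views through the normal equations.

**Theorem 5.1 (Two views suffice, but pooling needs $V+2$).**

(a) *If $h$ is smooth and $\|h\|_{C^2}\le1/20$, then any two images of a content from distinct viewpoints are sufficient, and $N_{F_h}(V)\le V+2$ for all $V\ge2$.*

(b) *For every integer $s\ge2$ and every $0<\varepsilon\le1/20$, there is a compactly supported $C^\infty$ function $h$ with $\|h\|_{C^s}\le\varepsilon$ such that*

$$
N_{F_h}(V)=V+2\qquad\text{for every }V\ge2 .
$$

> **Intuition: Redundant views.** One optimal encoder spends $V$ coordinates on recording the viewpoints and two on the object. It reaches a view-invariant answer by keeping all the viewpoints, and no narrower encoder works.

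*Proof sketch.* The encoded images of $c$ form a curve with affine hull $L_c$. If $\dim L_c\ge V$ for some $c$, a topological argument gives $N\ge V+2$. Otherwise, averages of points on the curve fill an open part of $L_c$. A category argument then gives a region in which different contents have different hulls. We build $h$ so that, in any such region, this would give a low-rank description of a bit array that has none.

**Remark 5.2.** The obstruction comes from encoding views one at a time. Suppose that we instead average over *pairs* of views, giving weight $(v^i-v^j)^2$ to the content that the pair determines. This returns $c$ exactly, with slots of width two.

Next consider the *linear camera* $F_{\rm lin}(c,u)=\langle u,c\rangle$, with $u\in\mathbb R^d$.

**Theorem 5.3 (View ambiguity).** *Let $d\ge2$, $V\ge2d$ and $q=d(d+3)/2$. Then $N_{F_{\rm lin}}(V)=q$. Every encoder of width at most $q-2$ has a gross collision on $V$ views.*

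> **Intuition: View ambiguity.** A partial set of views leaves an affine subspace of possible contents. The subspace jumps when the views become linearly dependent, but the code must vary continuously. The Gram matrix and moment vector handle these jumps in the fewest coordinates.

*Proof sketch.* We read the columns of the positive and negative parts of a symmetric matrix as two blocks of images. Borsuk–Ulam gives two such blocks with the same code. If their ambiguity sets are not nested, the same additional views complete them to sufficient tuples of different contents. A translation argument handles the nested case.

The *occluded camera* has viewpoint $(u,b)\in\mathbb R^d\times\mathbb R$ and

$$
F_{\rm occ}(c,(u,b))=\max\{\langle u,c\rangle-b,\,0\}.
$$

It reports how far the object protrudes from an occluding half-space. Like $F_{\rm lin}$, it has the form of VISA's generator: a viewpoint-dependent affine map followed by a piecewise affine decoder.

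**Theorem 5.4 (Occlusion ambiguity).** *For $d\ge2$ and $V\ge d+2$,*

$$
(d-1)(V-d-1)\le N_{F_{\rm occ}}(V)\le2(d+2)V+1 .
$$

*If also $V\le d+1+e^{d/8}$, every encoder of width less than $(d-1)(V-d-1)$ has a gross collision on $V$ views.*

> **Intuition: Hidden objects.** A view in which the object is hidden still says where the object is not. Any one of these constraints can become decisive when the other views are added, so they cannot be given weight zero.

*Proof sketch.* We place $V-d-1$ occluders around a sphere and tilt each in $d-1$ directions. Borsuk–Ulam gives two opposite choices of tilts with the same code. The remaining views confine the object to a segment, and the two choices select opposite endpoints.

## 6 Conclusion & Discussion

By (2), an aggregator of the form (1) with continuous encoders and fixed alignment cannot resolve all jointly sufficient views at a slot width independent of $V$. Linear ambiguities can be resolved at quadratic width. One occluding ReLU makes the width linear in $V$. For exact recovery, so does an arbitrarily small smooth perturbation of a linear camera.

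**Limitations & future work.** The bounds are worst-case over contents and viewpoints, and they do not exclude small average error. Theorem 5.1 concerns exact recovery only, and its camera is specially constructed and is not piecewise affine. Matching that depends on several images, including VISA's Hungarian step when its output varies, lies outside our model. It remains open whether growing width is typical among smooth cameras, and how much interaction between views removes the cost of occlusion.

## Appendix A: Proofs

Write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. We use the following known results.

**(T1)** *Borsuk–Ulam.* A continuous odd map from the unit sphere of a $q$-dimensional real normed space to $\mathbb R^N$ has a zero if $N<q$.

**(T2)** *Sums of continua* (Banakh et al., 2019, Theorem 3). If a compact connected set has affine hull $\mathbb R^r$, its $r$-fold Minkowski sum has nonempty interior in $\mathbb R^r$.

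**(T3)** *Zero patterns* (Rónyai et al., 2001). Given $m$ polynomials of degree at most $k$ in $t$ real variables, at most $\binom{mk+t}{t}\le(mk+1)^t$ subsets of $[m]$ occur as the set of polynomials vanishing at a point.

**(T4)** *Covering dimension* (Hurewicz and Wallman, 1941). Subsets of $\mathbb R^N$ have dimension at most $N$. So does a metric space that is a finite union of compact sets of dimension at most $N$. If $Y$ is a compact metric space and $Y_0\subseteq Y$ is closed, the Čech cohomology $\check H^k(Y,Y_0;\mathbb Z)$ vanishes for $k>\dim Y$.

**(T5)** *Injective pooling* (Amir et al., 2023). There is a continuous map $\mathbb R^m\to\mathbb R^{2mV+1}$ whose sums distinguish all multisets of size $V$.

**(T6)** *Spherical caps* (Ball, 1997, Lemma 2.2). For a unit vector $p$, the set $\{z\in S^{d-1}:\langle z,p\rangle\ge1/2\}$ has normalised measure at most $e^{-d/8}$.

### A.1 Two lemmas

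Let $G_n=[n^2]\times[n]$. For $p=(a,b)\in G_n$ and $k\in[n]$, note that $a+bk\in[2n^2]$.

**Lemma A.1 (Hard bit arrays).** *For every large $n$ there is an array $\sigma_n:G_n\times[n]\to\{0,1\}$ with the following property. There are no vectors $\alpha_p$ $(p\in G_n)$ and $\xi_{k,m}$ $(k\in[n],\ m\in[2n^2])$ of a common dimension at most $n^{1/4}$, and integer intervals $J_p\subseteq[n]$ with $|J_p|\ge\sqrt n$, such that*

$$
\langle\alpha_p,\xi_{k,a+bk}\rangle=0\iff\sigma_n(p,k)=1
\qquad\text{for all }p=(a,b)\in G_n,\ k\in J_p. \tag{3}
$$

*Proof.* Pad the vectors with zeros to dimension $\lfloor n^{1/4}\rfloor$. The inner products for all $(p,k)$ are $n^4$ quadratic polynomials in at most $3n^{13/4}$ variables. By (T3), they have $2^{O(n^{13/4}\log n)}$ zero patterns. There are at most $n^{2n^3}$ choices of the intervals.

A pattern and a choice of intervals fix at least $n^{7/2}$ entries of any array satisfying (3). The fraction of arrays for which (3) can hold is therefore at most $2^{O(n^{13/4}\log n)-n^{7/2}}$. This is less than one for large $n$. ∎

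For the remaining small $n$, set $\sigma_n=0$.

**Lemma A.2 (Disjoint sums of paths).** *Let $\Omega\subset\mathbb R^2$ be a closed disc, and let $g_1,\dots,g_V:\Omega\times[0,1]\to\mathbb R^N$ be continuous. Suppose that the $V$ chords $g_j(c,1)-g_j(c,0)$ are linearly independent for each $c$. If the sets*

$$
Y_c=\Big\{\sum_jg_j(c,t_j):t\in[0,1]^V\Big\},\qquad c\in\Omega,
$$

*are pairwise disjoint, then $N\ge V+2$.*

*Proof.* Shrink $\Omega$ so that a fixed set of $N-V$ vectors completes the chords to a basis for every $c\in\Omega$. The compact set $Y=\{(c,y):c\in\Omega,\ y\in Y_c\}$ projects injectively to $\mathbb R^N$. It is thus homeomorphic to a subset of $\mathbb R^N$.

For each $c$, subtract $\sum_jg_j(c,0)$ from $y$ and express the result in this basis. This is a homeomorphism of $\Omega\times\mathbb R^N$. From now on we use only that $Y$ is compact and embeds in $\mathbb R^N$, so we may assume $g_j(c,0)=0$ and $g_j(c,1)=e_j$.

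Let $\mathbb T=\mathbb R^V/\mathbb Z^V$, and let $Z$ be the image of $Y$ in $\Omega\times\mathbb T\times\mathbb R^{N-V}$. The quotient map is locally injective. Hence $Z$ is a finite union of compact sets homeomorphic to subsets of $Y$, and $\dim Z\le N$ by (T4). Let $Z_0$ be the part of $Z$ over $\partial\Omega$.

In the quotient, the map $(c,t)\mapsto(c,\sum_jg_j(c,t_j))$ takes equal values at $t_j=0$ and $t_j=1$. Together with projection, it gives maps of pairs

$$
(\Omega\times\mathbb T,\ \partial\Omega\times\mathbb T)\longrightarrow(Z,Z_0)\longrightarrow(\Omega\times\mathbb T,\ \partial\Omega\times\mathbb T).
$$

Deform each $g_j(c,t)$ linearly to $te_j$. This fixes $c$ and both endpoints, so the composite is homotopic to the identity as a map of pairs. The identity of $\check H^{V+2}(\Omega\times\mathbb T,\partial\Omega\times\mathbb T;\mathbb Z)\cong\mathbb Z$ therefore factors through $\check H^{V+2}(Z,Z_0;\mathbb Z)$. That group is nonzero, and (T4) gives $\dim Z\ge V+2$. ∎

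### A.2 Proof of Theorem 5.1

**Part (a).** Let $w=c-c'\ne0$ and $\Delta(v)=F_h(c,v)-F_h(c',v)$. Both $|\nabla_ch|$ and $|\nabla_c\partial_vh|$ are at most $1/10$, so

$$
|\Delta(v)-w_1-w_2v|\le|w|/10,\qquad|\Delta'(v)-w_2|\le|w|/10 .
$$

If $|w_2|>|w|/10$, then $\Delta$ is strictly monotone. Otherwise $|w_1|\ge0.9|w|$, so $|\Delta|\ge0.7|w|$ and $\Delta$ has constant sign. In either case $\Delta$ has at most one zero. Thus two distinct viewpoints suffice. One viewpoint does not, because for every $c_2$ the map $c_1\mapsto F_h(c,v)$ is onto $\mathbb R$. This also shows that $\mathcal X=[0,1]\times\mathbb R$.

Take $\phi(v,y)=(v,v^2,\dots,v^V,y,vy)$, and suppose that sufficient tuples of $c$ and $c'$ have the same code. By Newton's identities they have the same multiset of viewpoints $v_1,\dots,v_V$, and these are not all equal. The last two coordinates give

$$
\sum_i\Delta(v_i)=\sum_iv_i\Delta(v_i)=0 .
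$$

The first equality excludes constant sign. Together they give $\sum_{i<j}(v_i-v_j)(\Delta(v_i)-\Delta(v_j))=0$, which excludes strict monotonicity. This proves (a).

**Part (b): the camera.** We construct smooth functions $h_n$ and finite sets $E_n\subset\mathbb R^2$. We maintain the property that $h_n(c,v)$ does not depend on $c$ in a neighbourhood of each point of $E_n$. Start with $h_0=0$ and $E_0=\{0\}$.

At stage $n\ge1$, choose pairwise disjoint open discs $B_o$, centred at the points $o\in E_{n-1}$ and of radius at most $2^{-n}$, on which $h_{n-1}(c,v)=h_{n-1}(o,v)$. Choose $\eta>0$ so small that

$$
c_{o,p}=o+\eta\,(a/n,\ b)\in B_o\qquad\text{for all }o\text{ and all }p=(a,b)\in G_n .
$$

Choose smooth functions $\chi_{o,p}$ that equal one near $c_{o,p}$ and have pairwise disjoint compact supports in $B_o\setminus\{o\}$. Let $Q_p$ be a polynomial with $Q_p(k/n)=\sigma_n(p,k)$ for $k\in[n]$. Set

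$$
h_n(c,v)=h_{n-1}(c,v)+\delta\sum_{o,p}\chi_{o,p}(c)Q_p(v),\qquad c^+_{o,p}=c_{o,p}+(\delta,0).
$$

Here $\delta>0$ is so small that $\|h_n-h_{n-1}\|_{C^{s+n}}\le\varepsilon2^{-n}$ and that $\chi_{o,p}=1$ near $c^+_{o,p}$. Obtain $E_n$ by adding all the points $c_{o,p}$ and $c^+_{o,p}$ to $E_{n-1}$. The maintained property holds at both the old and the new points.

The limit $h=\lim h_n$ is $C^\infty$, has compact support, and satisfies $\|h\|_{C^s}\le\varepsilon$. Put $F=F_h$, and let $E$ be the closure of $\bigcup_nE_n$. All terms added after stage $n$ vanish on $E_n$. With the values of $\eta$ and $\delta$ from stage $n$, it follows that

$$
\begin{aligned}
F(c_{o,p},k/n)&=F(o,k/n)+\eta(a+bk)/n+\delta\sigma_n(p,k),\\
F(c^+_{o,p},k/n)&=F(c_{o,p},k/n)+\delta .
\end{aligned}\tag{4}
$$

Now let $\phi$ have width $N$ and resolve $V\ge2$ views. Write $\gamma_c(v)=\phi(v,F(c,v))$, and let $L_c$ be the affine hull of $\gamma_c([0,1])$.

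**Large hulls.** Suppose that $\dim L_c\ge V$ for some $c$. Choose $v_0<\dots<v_V$ whose values under $\gamma_c$ are affinely independent. For small $\tau>0$, the chords over the disjoint intervals $[v_{j-1},v_j-\tau]$ are linearly independent. They remain so for all contents in a small closed disc.

A tuple with one viewpoint in each interval is sufficient. The codes of such tuples therefore form disjoint sets for different contents. Lemma A.2 gives $N\ge V+2$.

It remains to derive a contradiction from

$$
r:=\max_{c\in E}\dim L_c\le V-1 .
$$

**Small hulls locally determine the content.** Affine independence is an open condition. Hence there are a nonempty relatively open set $U\subseteq E$, a number $\tau>0$, and intervals $I_0,\dots,I_r\subseteq[\tau,1]$ of positive length such that

$$
\gamma_c(v_0),\dots,\gamma_c(v_r)\text{ is an affine basis of }L_c
\quad\text{for all }c\in U,\ v_j\in I_j . \tag{5}
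$$

These points span $L_c$ because $r$ is maximal on $E$. For $c\in U$, define

$$
\Sigma_c=\Big\{\tfrac1V\Big(\gamma_c(0)+\sum_{i=1}^{V-1}\gamma_c(t_i)\Big):t_i\in[\tau,1]\Big\}\subseteq L_c .
$$

The tuples involved are sufficient, so the sets $\Sigma_c$ are pairwise disjoint. The continuum $\gamma_c([\tau,1])$ has affine hull $L_c$, and $V-1\ge r$. By (T2), with any surplus summands held fixed, $\Sigma_c$ has nonempty interior in $L_c$. This is trivial when $r=0$.

For an open ball $B\subset\mathbb R^N$ with rational centre and radius, put

$$
O_B=\{c\in U:B\cap L_c\ne\emptyset\},\qquad C_B=\{c\in U:B\cap L_c\subseteq\Sigma_c\}.
$$

Fix viewpoints in (5). If $c_m\to c$ in $U$ and $z\in L_c$, then the points $z_m\in L_{c_m}$ with the same barycentric coordinates converge to $z$. This shows that $O_B$ is open. If also $c_m\in C_B$ and $z\in B$, then $z_m\in\Sigma_{c_m}$ for large $m$. Compactness of $[\tau,1]^{V-1}$ gives $z\in\Sigma_c$. Thus $C_B$ is closed in $U$.

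The countably many sets $O_B\cap C_B$ cover $U$, and each is a countable union of closed subsets of $U$. Since $U$ is open in the complete space $E$, Baire's theorem shows that one of them contains a nonempty relatively open set $U'\subseteq E$. For $c\in U'$ we have $\emptyset\ne B\cap L_c\subseteq\Sigma_c$. Disjointness now gives

$$
L_c\ne L_{c'}\qquad\text{for distinct }c,c'\in U'. \tag{6}
$$

**Reading the array.** Choose $o\in U'\cap\bigcup_nE_n$. Take $n$ so large that all of the following hold:

- Lemma A.1 applies, and $N+1\le n^{1/4}$.
- $o\in E_{n-1}$, and all the stage-$n$ points $c_p=c_{o,p}$ and $c_p^+=c^+_{o,p}$ lie in $U'$.
- Each $I_j$ contains at least $\sqrt n$ of the points $k/n$.

Fix $p$. If every $I_j$ contained a point $v_j$ with $\gamma_{c_p^+}(v_j)\in L_{c_p}$, then (5) would give $L_{c_p^+}\subseteq L_{c_p}$. Both have dimension $r$, so this would contradict (6). Hence there is an index $j(p)$ such that

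$$
\gamma_{c_p^+}(v)\notin L_{c_p}\qquad\text{for all }v\in I_{j(p)} .
$$

Let $J_p=\{k\in[n]:k/n\in I_{j(p)}\}$. A real vector space is not a finite union of proper subspaces. So there is an affine function $z\mapsto\langle\alpha_p,(z,1)\rangle$ that vanishes on $L_{c_p}$ and at none of the points $\gamma_{c_p^+}(k/n)$, $k\in J_p$. Define

$$
x_{k,m}=\big(k/n,\ F(o,k/n)+\eta m/n+\delta\big),\qquad\xi_{k,m}=(\phi(x_{k,m}),1).
$$

Let $p=(a,b)$ and $k\in J_p$. By (4), $x_{k,a+bk}$ is an image of $c_p$ if $\sigma_n(p,k)=1$, and an image of $c_p^+$ if $\sigma_n(p,k)=0$. Thus $\langle\alpha_p,\xi_{k,a+bk}\rangle$ is zero in the first case and nonzero in the second. This is (3), contradicting Lemma A.1.

Hence $N\ge V+2$, and part (a) gives equality. ∎

### A.3 Proof of Theorem 5.3

**Upper bound.** The encoder $\phi(u,y)=(uu^\top,yu)$ has width $q$. Its code is $(M,Mc)$, where $M=\sum_iu^i(u^i)^\top$. The matrix $M$ is invertible when the tuple is sufficient.

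**Matrices as blocks of images.** Put $\hat c=(c,-1)$ and $e=(0,\dots,0,1)\in\mathbb R^{d+1}$. A vector $x=(u,y)$ is an image of $c$ exactly when $\langle x,\hat c\rangle=0$. The *blank* image $0$ is consistent with every content.

For a symmetric matrix $A$ of order $d+1$, let $P(A)=\{c:A\hat c=0\}$. This set is nonempty exactly when $e\notin\operatorname{range}A$. In that case the columns of $A$ form a block of $d+1$ images with ambiguity set $P(A)$, and the vectors $\hat c$ with $c\in P(A)$ span $\ker A$. Write $\Phi(A)$ for the code of this block.

The space $\mathcal S$ of symmetric matrices with $e^\top Se=0$ has dimension $q$.

**Completing blocks.** Suppose that two blocks of $d+1$ images have the same code and have ambiguity sets $P$ and $P'$. Suppose also that $c\in P\setminus P'$ and $c'\in P'\setminus P$. Take an orthonormal basis $u_1,\dots,u_{d-1}$ of $(c'-c)^\perp$. Append to both blocks the images $(u_k,\langle u_k,c\rangle)$ and $V-2d$ blanks.

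The appended images confine the content to the line through $c$ and $c'$. This line meets the affine subspace $P$ only at $c$, and meets $P'$ only at $c'$. We obtain sufficient tuples of $c$ and $c'$ with the same code. Therefore:

$(\ast)$ *If $\phi$ resolves $V$ views, then blocks with the same code have nested ambiguity sets.*

**Exact lower bound.** Suppose that $\phi$ resolves $V$ views and $N<q$. For $S\in\mathcal S$, write $S=S_+-S_-$ with $S_\pm$ its positive and negative parts. Neither range contains $e$, since otherwise $e^\top Se\ne0$. The map $S\mapsto\Phi(S_+)-\Phi(S_-)$ is thus defined, continuous and odd. By (T1), it vanishes at some $S\ne0$.

By $(\ast)$, after changing the sign of $S$ if needed, $P(S_+)\subseteq P(S_-)$. Then

$$
\operatorname{range}S_-\subseteq\ker S_+\subseteq\ker S_-,
$$

so $S_-=0$. Now $S$ is positive semidefinite and $e^\top Se=0$, so $Se=0$.

Call a block *null* if it has the code of the blank block and its ambiguity set is a nonempty proper subset of $\mathbb R^d$. We have found a null block whose ambiguity set contains $0$.

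For each $z\in\mathbb R^d$, the map $(u,y)\mapsto(u,y+\langle u,z\rangle)$ translates contents by $z$ and fixes the blank image. Composing $\phi$ with this map gives another resolving encoder. The same argument therefore shows that every $z$ lies in the ambiguity set of a null block for $\phi$.

By $(\ast)$, these affine subspaces are totally ordered by inclusion. One of largest dimension contains all the others, and so equals $\mathbb R^d$. This contradicts the definition of a null block.

**Gross collision.** Let $N\le q-2$, and give $\mathcal S$ the operator norm. Apply $\psi(t)=(2t-1)_+$ to matrices through their eigenvalues. For $\|S\|=1$, let $\Pi$ be the orthogonal projection onto the range of $\psi(S)$. Then

$$
0=e^\top Se\ge\tfrac12|\Pi e|^2-(1-|\Pi e|^2),
$$

so $|\Pi e|^2\le2/3$. In particular, $\Phi(\psi(S))$ is defined. By (T1), the continuous odd map

$$
S\longmapsto\big(\Phi(\psi(S))-\Phi(\psi(-S)),\ \lambda_{\max}(S)+\lambda_{\min}(S)\big)\in\mathbb R^{N+1}
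$$

has a zero on the unit sphere. At this zero, $A=\psi(S)$ and $A'=\psi(-S)$ have the same code, and both $1$ and $-1$ are eigenvalues of $S$.

Let $g$ be the unit vector along $e-\Pi e$. Then $Ag=0$ and $\langle g,e\rangle\ge1/\sqrt3$. Choose a unit vector $a$ with $Sa=-a$ and $\langle a,g\rangle\ge0$. Then $Aa=0$ and $A'a=a$. Also $0=e^\top Se\le1-2\langle a,e\rangle^2$, so $|\langle a,e\rangle|\le1/\sqrt2$. The vector $\xi=g+a/\sqrt6$ therefore satisfies

$$
A\xi=0,\qquad\langle\xi,e\rangle\ge1/\sqrt{12},\qquad|\xi|<1.41,\qquad\langle\xi,a\rangle\ge1/\sqrt6 .
$$

Define $c$ by $\hat c=-\xi/\langle\xi,e\rangle$. Then $|c|<5$, $A\hat c=0$ and $|A'\hat c|\ge|\langle a,\hat c\rangle|>1/4$. Replacing $S$ by $-S$ gives $c'$ with $|c'|<5$, $A'\hat c'=0$ and $|A\hat c'|>1/4$. Since $\|A\|\le1$, we have $1/4<|c'-c|<10$.

Complete the two blocks as above. To check stability, let $\nu=(c'-c)/|c'-c|$, so that $|A(\nu,0)|\ge1/40$. Write $z-c=t\nu+\zeta$ with $\zeta\perp\nu$. The first $2d$ views of the tuple of $c$ give

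$$
\rho(z)^2=|A(z-c,0)|^2+|\zeta|^2\le2|z-c|^2 .
$$

Moreover $|\zeta|\le\rho(z)$ and $|t|/40\le|A(z-c,0)|+|\zeta|\le2\rho(z)$. Hence $|z-c|\le81\rho(z)$. The tuple of $c'$ is stable by symmetry. ∎

### A.4 Proof of Theorem 5.4

The upper bound is (T5) with $m=d+2$.

For $u\ne0$, an image $(u,b,y)$ with $y>0$ confines the content to the hyperplane $\langle u,z\rangle=b+y$. An image with $y=0$ confines it to the half-space $\langle u,z\rangle\le b$.

**Opposite tilts.** Put $n=V-d-1$. Choose unit vectors $p_1,\dots,p_n$ and a number $0<\eta\le1/4$ with $|p_i-p_j|\ge4\eta$ for $i\ne j$. The tuples $w=(w_1,\dots,w_n)$ with $w_i\perp p_i$ and $\max_i|w_i|=\eta$ form a sphere in a normed space of dimension $n(d-1)$.

Let $T(w)$ be the block of images $(p_i+w_i,1,0)$, $i\in[n]$. These are images of the content $0$. If $N<n(d-1)$, then (T1) gives $w$ with $\Phi(T(w))=\Phi(T(-w))$. Fix $i$ with $|w_i|=\eta$, and set

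$$
\nu=w_i/\eta,\qquad c=(1+2\eta^3)p_i-2\eta^2\nu,\qquad c'=(1+2\eta^3)p_i+2\eta^2\nu .
$$

For $j\ne i$, put $\ell=|p_i-p_j|\ge4\eta$. Then

$$
\langle p_j\pm w_j,p_i\rangle\le1-\ell^2/2+\eta\ell\le1-4\eta^2 .
$$

Replacing $p_i$ by $c$ or $c'$ changes this inner product by at most $2\eta^2(1+\eta^2)<4\eta^2$. So the whole segment $[c,c']$ is consistent with image $j$ of both blocks. For image $i$,

$$
\langle p_i+w_i,\ c+t\nu\rangle=1+\eta t,\qquad\langle p_i-w_i,\ c'-t\nu\rangle=1+\eta t .
$$

On the segment, $T(w)$ therefore allows only $c$, and $T(-w)$ allows only $c'$.

**Completing blocks.** Let $u_1,\dots,u_{d-1}$ be an orthonormal basis of $\nu^\perp$. Append to both blocks the $d+1$ images

$$
(u_k,\ \langle u_k,c\rangle-1,\ 1)\quad(k\in[d-1]),\qquad(-\nu,\ -\langle\nu,c\rangle,\ 0),\qquad(\nu,\ \langle\nu,c'\rangle,\ 0).
$$

Their ambiguity set is exactly $[c,c']$. We obtain sufficient $V$-tuples of $c$ and $c'$ with the same code, which proves the lower bound.

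**Gross collision.** Take a maximal set of unit vectors with mutual distances at least one. The corresponding caps in (T6) cover the sphere, so the set has at least $e^{d/8}$ elements. If $n\le e^{d/8}$, we may therefore take $\eta=1/4$. Then $|c-c'|=1/4$ and $|c|,|c'|<2$.

For the tuple of $c$, use the views with directions $u_1,\dots,u_{d-1}$, $-\nu$ and $p_i+w_i$. There are $d+1\le2d$ of them. Write $z=c+t\nu+\zeta$, with $\zeta\perp\nu$ and $|z-c|\le1$. Then

$$
\rho(z)^2=|\zeta|^2+(-t)_+^2+\big(t/4+\langle p_i,\zeta\rangle\big)_+^2\le\tfrac{33}{16}|z-c|^2 .
$$

Moreover $|\zeta|\le\rho(z)$ and $-\rho(z)\le t\le8\rho(z)$, so $|z-c|\le9\rho(z)$. This tuple is stable, and the tuple of $c'$ is stable by symmetry. ∎
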